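# Fractal Frontiers in Planar Ramified Allocation with Tiered Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many factories, whose outputs are free, supply a uniform population in a convex planar region through a ramified network. We study the frontiers between their optimal market areas, and more generally between irrigation basins. Let $1/2<\alpha<1$, and let the cost per unit length of a flow $w$ be the piecewise linear interpolation of $w^\alpha$ at the integer powers of a number $\Lambda$. We prove that if $\Lambda\ge\Lambda_0(\alpha)$, then every frontier of every optimal allocation has, near each of its points, Hausdorff dimension strictly between $1$ and $2$. The same holds for a larger class of concave costs with recurring sharp corners. This establishes, for these costs, the fractality of basin boundaries conjectured by Morel. The proof slides one basin along the other to show that the marginal cost is nearly constant along a flat frontier, and then shows that a sharp corner in the cost forbids this. The upper bound on the dimension and the sliding theorem also hold for the pure power $w^\alpha$. The lower bound is not proved for that cost.

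## 1. Introduction

How a population divides itself among its suppliers is an old question of spatial economics. When the transportation cost is proportional to the quantity shipped, each household buys from the nearest factory. The market areas are then Voronoi cells, separated by line segments.

Ramified transportation replaces the proportional cost by a concave one, so that shipments gain from travelling together. The theory goes back to Gilbert [8], Xia [18], and Maddalena, Solimini and Morel [9]; see the book [1]. Xia and Xu [19] formulated the corresponding allocation problem, in which the output of each factory is chosen together with the network. For finitely many households they showed that an optimal allocation assigns each household to a single factory. They ended by proposing the *optimal partition problem*, in which the households are distributed according to Lebesgue measure.

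The main question about this partition is the shape of its frontiers. A conjecture of J.-M. Morel, recorded in [13], predicts that the boundary between adjacent irrigation basins has non-integer dimension. Pegon and Petrache [12] studied the cells of optimal partitions and also expect their boundaries to be fractal. The earlier rigorous results closest to this question concern other objects. Brancolini and Solimini [4] counted the branches of a given length in an optimal network. Pegon, Santambrogio and Xia [13] bounded from above the dimension of the boundary of an optimally irrigated set. To our knowledge, no planar frontier for uniform demand has been shown to be fractal, for any concave cost.

In this paper, we prove fractality in the plane when the transport technology comes in well separated tiers, such as lanes, roads and highways. Each tier has a fixed cost and a cost per unit shipped, as in buy-at-bulk network design [15]. The model example is the piecewise linear interpolation of $w^\alpha$ at the points $\Lambda^j$, $j\in\mathbb Z$, where $1/2<\alpha<1$ and $\Lambda$ is large in terms of $\alpha$. The demand is uniform on a convex region, and the cost depends on neither position nor direction. The irregularity of the frontiers is therefore created by the optimization itself. In particular, the bisector of two symmetrically placed factories is never an optimal frontier for these costs. We do not settle the conjecture for the pure power $w^\alpha$.

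The problem is formulated in Section 2. Sections 3 to 5 apply to every concave cost comparable to $w^\alpha$, including $w^\alpha$ itself. In Section 3, we describe the routes of an optimal allocation and construct its marginal cost, known as the landscape function. This adapts arguments of [1, 16, 3, 12] to costs that need not be strictly concave. In Section 4, we extend the marginal analysis of [19] to show that large flows keep away from frontiers. It follows that frontiers have dimension less than $2$.

The lower bound needs two further arguments. In Section 5, we slide the network on one side of a flat frontier by a small distance $t$. This costs $O(t^2)$. If the marginal cost oscillates along the frontier at its natural rate, then reassigning households afterwards saves an amount of order $t^{2\alpha}$, which is larger. So the marginal cost must be nearly constant along part of a flat frontier. In Section 6, we show by a projection argument that this is impossible for a tiered cost. The roads of one tier would have to form an unbroken line parallel to the frontier, whereas a tree must leave gaps in such a line. Section 7 deduces the main result, Theorem 4, and a consequence for the optimal assignment maps of finitely many households.

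## 2. Ramified Optimal Partition Problem

Throughout, $\alpha\in(1/2,1)$ and $\beta=2\alpha-1\in(0,1)$. We write $B_r(y)$ for an open disc and $|E|$ for the area of a set $E$.

### 2.1. Transport costs

**Definition 2.1.** A concave function $\tau:[0,\infty)\to[0,\infty)$ is an *admissible cost* if, for some $c_0>0$,
$$c_0w^\alpha\le\tau(w)\le w^\alpha\qquad\text{for all }w\ge0 .$$

Let $\tau'$ denote the right derivative. There is $c=c(\alpha,c_0)>0$ such that
$$cw^{\alpha-1}\le\tau'(w)\le w^{\alpha-1},\qquad \tau(w)-w\tau'(w)\ge cw^\alpha. \tag{2.1}$$
Indeed, for $K>1$ concavity gives
$$\frac{\tau(Kw)-\tau(w)}{(K-1)w}\le\tau'(w)\le\frac{\tau(w)}w,\qquad \tau(w)-w\tau'(w)\ge\tau(w/K)-\frac{w\tau'(w)}K,$$
and it suffices to take $K$ large. In particular, $\tau$ is strictly increasing.

**Definition 2.2.** An admissible cost has a *$\delta$-corner* at $m>0$ if
$$\tau(m)=m^\alpha,\qquad m\,\tau'(m-)\ge(1-\delta)\tau(m),\qquad m\,\tau'(m)\le\delta\,\tau(m).$$
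It is *$\delta$-tiered* if it has $\delta$-corners at a sequence $w_j\downarrow0$ for which $w_j/w_{j+1}$ is bounded.

At a corner, the planner switches from a technology whose cost is almost proportional to the load to one whose cost is almost all fixed.

**Example 2.1.** For $\Lambda>1$, let $\tau_\Lambda$ agree with $w^\alpha$ at $0$ and at the points $\Lambda^j$, $j\in\mathbb Z$, and be affine in between. It is admissible with $c_0=\Lambda^{\alpha-1}$, and $\tau_\Lambda(\Lambda w)=\Lambda^\alpha\tau_\Lambda(w)$. Its slopes to the left and right of $1$ are
$$\frac{1-\Lambda^{-\alpha}}{1-\Lambda^{-1}}\ge1-\Lambda^{\alpha-1}\qquad\text{and}\qquad\frac{\Lambda^\alpha-1}{\Lambda-1}\le\Lambda^{\alpha-1}.$$
Thus $\tau_\Lambda$ is $\Lambda^{\alpha-1}$-tiered. So is the cost obtained by using the chords only next to every $n$-th node and keeping $w^\alpha$ elsewhere, for any $n$.

### 2.2. Transport paths

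A *transport path* is a compactly supported finite vector measure $G=\theta\,T\,\mathcal H^1\llcorner E$ on $\mathbb R^2$. Here $E$ is countably $1$-rectifiable, $T$ is a unit tangent field, and $\theta\ge0$ is the multiplicity. We put $\partial G=-\operatorname{div}G$ and
$$\mathbf M_\tau(G)=\int_E\tau(\theta)\,d\mathcal H^1 .$$
An oriented arc $\gamma$ defines a transport path $[\gamma]$ of multiplicity one.

The cost $\mathbf M_\tau$ is subadditive, and for a Lipschitz map $f$ the area formula gives
$$\mathbf M_\tau(f_\#G)\le\int_E\tau(\theta)\,|\partial_Tf|\,d\mathcal H^1. \tag{2.2}$$
Let $\mu$ and $\nu$ be positive measures of the same mass $m$, supported in a set of diameter $D$. By Xia [18, Theorem 3.1] and $\tau(w)\le w^\alpha$, there is a transport path with
$$\partial G=\nu-\mu,\qquad \mathbf M_\tau(G)\le C_\alpha D\,m^\alpha. \tag{2.3}$$

### 2.3. The partition problem

Let $X\subset\mathbb R^2$ be compact and convex with nonempty interior. The households are represented by Lebesgue measure $\mathbf b$ on $X$. The factories are distinct points $x_1,\dots,x_k\in X$, with $k\ge1$.

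**Definition 2.3.** An *allocation path* is a transport path $G$ supported in $X$ with $\partial G=\mathbf b-\sum_im_i\delta_{x_i}$ for some $m_1,\dots,m_k\ge0$.

**Problem 2.1.** Minimize $\mathbf M_\tau(G)$ among all allocation paths.

For fixed outputs $m_i$ a minimizer exists; see [5, Corollary 2.20 and Proposition 2.32] and [6]. Its cost is continuous in the outputs by (2.3), so Problem 2.1 has a solution. Competitors need not be supported in $X$, since by (2.2) we may project them onto $X$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$, $c_0$ and the shape of $X$, while $C_\alpha$ depends only on $\alpha$. By *rescaling* we mean dividing lengths by some $r$, dividing masses by $r^2$, and replacing $\tau$ with $r^{-2\alpha}\tau(r^2\,\cdot)$. This preserves optimality and these constants, and it moves a $\delta$-corner from $m$ to $m/r^2$.

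## 3. Characterizing Optimal Allocation Paths

In Sections 3 to 5, $\tau$ is any admissible cost and $G$ is an optimal allocation path.

Since $\tau$ is strictly increasing, $G$ contains no cycle. By the decomposition theorem for acyclic currents [17, 11], there is a measure $P$ on simple arcs such that
$$G=\int[\gamma]\,dP,\qquad |G|=\int\mathcal H^1\llcorner\gamma\,dP .$$
The starting points of the arcs have distribution $\sum_i m_i\delta_{x_i}$, and their ends have distribution $\mathbf b$. We fix any such $P$ and define the *flow* at every point by
$$\theta(p)=P\{\gamma:p\in\gamma\}.$$
This function is upper semicontinuous and agrees almost everywhere with the multiplicity of $G$. Let $N=\{\theta>0\}$.

The following is the single path property of [1, Chapter 7]. We give a proof that does not need strict concavity.

**Lemma 3.1.** *For each $p\in N$ there is an arc $\gamma_p$ from a factory to $p$ such that $P$-almost every arc containing $p$ begins with $\gamma_p$.*

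*Proof.* Almost no arc visits a factory after its start, since the portion before that visit could be deleted. This proves the lemma when $p$ is a factory. Note also that for $y\ne p$, there cannot be both a positive mass of arcs visiting $y$ before $p$ and a positive mass visiting $y$ after $p$. Otherwise a small multiple of the resulting cycle could be subtracted from $G$.

Suppose $p$ is not a factory, and let $m=\theta(p)$. Let $Q$ be the probability distribution of the initial portion $\sigma$, up to $p$, of the arcs containing $p$. Put $q(y)=Q\{\sigma:y\in\sigma\}$. Sending the whole mass $m$ along a single $\sigma$ gives an allocation path with multiplicity $\theta-mq+m\mathbf 1_\sigma$. The $Q$-average of its cost is
$$\int\big[(1-q)\,\tau(\theta-mq)+q\,\tau(\theta-mq+m)\big]\,d\mathcal H^1 .$$
The integrand is at most $\tau(\theta)$, so optimality forces equality almost everywhere. Hence $\tau$ is affine on $[\theta-mq,\ \theta-mq+m]$ at almost every $y$ with $0<q(y)<1$.

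At such a point, $\theta-mq$ is the mass of the arcs that contain $y$ but not $p$. This mass tends to $0$ as $y\to p$. By (2.1), $\tau$ is not affine on $[s,s+m]$ for small $s$. So $q\in\{0,1\}$ almost everywhere near $p$, and almost all $\sigma$ end with the same nondegenerate arc.

Let $p'$ be the starting point of the longest such common final arc. If $p'$ were not a factory, the same argument at $p'$ would prolong it. ∎

**Definition 3.1.** A *route* is a simple arc $\gamma$, possibly a single point, that starts at a factory and has two properties. First, every point $p\in\gamma$ other than its end belongs to $N$, and $\gamma$ begins with $\gamma_p$. Second,
$$Z(\gamma):=\int_\gamma\tau'(\theta)\,d\mathcal H^1<\infty .$$
A route *passes through* $p$ if it begins with $\gamma_p$. Two points $p,q\in N$ are *incomparable* if $p\notin\gamma_q$ and $q\notin\gamma_p$.

If $q\in\gamma_p$, then $\theta(q)\ge\theta(p)$ and $\gamma_p$ begins with $\gamma_q$. Thus each $\gamma_p$ is a route, and the flow is nonincreasing along a route up to, but possibly excluding, its end. By Lemma 3.1 and Fubini's theorem, $P$-almost every arc is a route. Almost no arc contains two given incomparable points.

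Let $\nu$ be a signed measure on routes such that $\tilde\theta(p)=\theta(p)+\nu\{\gamma:p\in\gamma\}$ is nonnegative. Concavity gives
$$\mathbf M_\tau\Big(G+\int[\gamma]\,d\nu\Big)\le\int\tau(\tilde\theta)\,d\mathcal H^1\le\mathbf M_\tau(G)+\int Z\,d\nu. \tag{3.1}$$

We now construct the marginal cost by Santambrogio's averaging argument [16].

**Proposition 3.1.** *There is a function $z$ on $X$ such that $Z(\gamma)=z(y)$ for every route $\gamma$ ending at $y$, and*
$$|z(x)-z(y)|\le C|x-y|^\beta. \tag{3.2}$$
*Moreover, if $B_r(y)\subset X$ and $x\in X$, then*
$$z(y)\le z(x)+\frac{\tau(\pi r^2)}{\pi r^2}\,|x-y|+C_\alpha r^\beta. \tag{3.3}$$

*Proof.* For $y\in X$ and $r\le\operatorname{diam}X$, let $m=\mathbf b(B_r(y))\ge cr^2$. Let $z_r(y)$ be the $P$-average of $Z$ over the arcs ending in $B_r(y)$.

Take a route $\gamma$ ending at $x$. Remove the arcs ending in $B_r(y)$, send their mass along $\gamma$ and the segment $[x,y]$, and distribute it from $y$ using (2.3). By (3.1) and optimality,
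$$z_r(y)\le Z(\gamma)+\frac{\tau(m)}m|x-y|+C_\alpha r\,m^{\alpha-1}. \tag{3.4}$$
Averaging over $\gamma$ shows that $|z_r(y)-z_{r'}(y')|\le Cr^\beta$ whenever $r/2\le r'\le r$ and $|y-y'|\le r$. Hence $z(y)=\lim_{r\to0}z_r(y)$ exists, $|z_r(y)-z(y)|\le Cr^\beta$, and (3.2) holds. The constant in the estimate of $|z_r(y)-z(y)|$ depends only on $\alpha$ when $B_r(y)\subset X$.

If $\gamma$ ends at $y$, then (3.4) gives $z(y)\le Z(\gamma)$. For the converse, let $p\in\gamma$ lie at arc length $s>0$ from $y$, and put $w=\theta(p)$. Remove the mass $w$ from $\gamma_p$, add it proportionally to the arcs ending in $B_r(y)$, and bring it from there to $p$ using (2.3). This gives
$$Z(\gamma_p)\le z_r(y)+C_\alpha(r+s)\,w^{\alpha-1}.$$
By (2.1), $sw^{\alpha-1}\le C(Z(\gamma)-Z(\gamma_p))$. Letting $r\to0$ and then $s\to0$ gives $Z(\gamma)\le z(y)$.

Finally, (3.4) gives (3.3) when $x$ is the end of a route, and such points are dense. ∎

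The function $z$ vanishes at the factories and increases strictly along routes. If $p$ lies on a route at arc length $s>0$ from its end, then $c\,s\,\theta(p)^{\alpha-1}\le Cs^\beta$ by (2.1) and (3.2). As in [3], it follows that
$$\theta(p)\ge cs^2. \tag{3.5}$$

**Lemma 3.2.** *Every sequence of routes has a subsequence $\gamma_n$ converging uniformly to a route $\gamma$. Every proper initial part of $\gamma$ is an initial part of $\gamma_n$ for large $n$. In particular, every point of $X$ is the end of a route.*

*Proof.* Parametrize by arc length. The lengths are bounded by (3.5), so along a subsequence they tend to some $L$ and the curves converge uniformly. For $0<t<L$, the flows at the points $\gamma_n(t)$ are bounded below by (3.5). Distinct points among them are incomparable, so they take finitely many values. Thus $\gamma_n|_{[0,t]}$ is eventually constant. The limit is a route because $z$ is continuous and increases strictly along it. ∎

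**Definition 3.2.** Let $a$ be a factory or a point of $N$. The *basin* $A=A(a)$ is the set of ends of routes passing through $a$. Its *frontier* is
$$\Gamma=(\partial A\cap\operatorname{int}X)\setminus\{a\}.$$
The basin of a factory is its *market area*.

Let $A^*$ be the set of ends of routes not passing through $a$, and put $\tilde\Gamma=(A\cap A^*)\setminus\{a\}$. By Lemma 3.2, the sets $A$ and $A^*\cup\{a\}$ are closed and cover $X$. Hence $\Gamma\subset\tilde\Gamma$. By (3.5) and the definition of $P$,
$$|y-a|\le C\sqrt{\theta(a)}\ \text{ for all }y\in A,\qquad |A|\ge\theta(a). \tag{3.6}$$

## 4. Properties of Frontiers via Marginal Analysis

In this section, we show that the flow at distance $r$ from a frontier is at most of order $r^2$. The starting point is a continuum form of the inequality in [19, Proposition 4.2].

Let $p\in N$ and let $\gamma$ be a route ending at $y$. Write $\sigma_p$ and $\sigma$ for what remains of $\gamma_p$ and $\gamma$ when their common initial part, if any, is removed. If $\gamma=\gamma_q$, we write $\sigma_q$ for $\sigma$. For $0<w\le\theta(p)$, we may supply the mass $w$ to $p$ along $\gamma$ and the segment $[y,p]$ instead of along $\gamma_p$. By optimality,
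$$\int_{\sigma_p}[\tau(\theta)-\tau(\theta-w)]\le\int_\sigma[\tau(\theta+w)-\tau(\theta)]+w^\alpha|p-y|. \tag{4.1}$$

**Proposition 4.1.** *There is $\kappa=\kappa(\alpha,c_0)\in(0,1)$ with the following properties.*

1. *If $p,q\in N$ and $\theta(q)\le\theta(p)$, then the part of $\sigma_q$ where $\theta\le(1+\kappa)\theta(q)$ has length at most $C|p-q|$.*
2. *If $|p-y|\le r$ and $r^2\le w\le\theta(p)$, then the part of $\sigma$ where $\theta\le\kappa w$ has length at most $Cw^{1-\alpha}r^\beta$.*

*Proof.* (1) Take $w=\theta(q)$, and add (4.1) to the same inequality with $p$ and $q$ exchanged:
$$\int_{\sigma_p\cup\sigma_q}[2\tau(\theta)-\tau(\theta+w)-\tau(\theta-w)]\le2w^\alpha|p-q| .$$
The integrand is nonnegative. Where $w\le\theta\le(1+\kappa)w$, it is at least $\tau(\theta)-\theta\tau'(\theta)-(\kappa w)^\alpha$. By (2.1), this is at least $cw^\alpha$ for small $\kappa$.

(2) The left side of (4.1) is at least $w\int_{\sigma_p}\tau'(\theta)$. Therefore
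$$\int_\sigma[w\tau'(\theta)-\tau(\theta+w)+\tau(\theta)]\le w\,(z(y)-z(p))+w^\alpha r\le Cwr^\beta .$$
The integrand is nonnegative. Where $\theta\le\kappa w$, it is at least $(c\kappa^{\alpha-1}-1)w^\alpha$, which exceeds $w^\alpha$ for small $\kappa$. ∎

**Lemma 4.1.** *A disc of radius $\sqrt w$ contains at most $C$ pairwise incomparable points with flow at least $w$.*

*Proof.* Let $p_i$ be such points. Since $|A(p_i)|\ge\theta(p_i)$, some route through $p_i$ continues for a length at least $\frac12\sqrt{\theta(p_i)}$. On the initial portion of length $\frac14\sqrt w$ of this continuation, (3.5) gives $c\,\theta(p_i)\le\theta\le\theta(p_i)$.

Cut this portion into $J$ equal arcs, where $(1+\kappa)^J\ge1/c$. On one of them $\theta\le(1+\kappa)\theta(q_i)$, where $q_i$ is its last point. Proposition 4.1(1) now gives $|q_i-q_j|\ge c\sqrt w$ for $i\ne j$. All the $q_i$ lie in a disc of radius $2\sqrt w$, so their number is bounded. ∎

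**Lemma 4.2.** *There is a constant $K_0$ such that if $p,q\in N$ have flow at least $K_0|p-q|^2$, then $\sigma_p$ or $\sigma_q$ has length at most $C|p-q|$.*

*Proof.* Let $\rho=|p-q|>0$ and $m=K_0\rho^2$. Let $C_1$ exceed the constant in Proposition 4.1(1), and let the integer $n$ exceed the constant in Lemma 4.1. Suppose that both arcs are longer than $R=(1+C_1)^n\rho$.

Starting from the pair $(p,q)$, perform $n$ steps. At step $j$, move the point with the smaller flow toward its factory by the arc length $C_1(1+C_1)^{j-1}\rho$. Before this step, the two points are at distance at most $(1+C_1)^{j-1}\rho$. They never reach the starting points of $\sigma_p$ and $\sigma_q$. By Proposition 4.1(1), each step increases the flow at the moved point by at least $\kappa m$.

Hence arcs of mass at least $\kappa m$ contain the new point but not the old one. Since their ends occupy an area at least $\kappa m$, one of them ends at distance at least $\frac12\sqrt{\kappa m}$ from $p$. Take $K_0$ so large that this distance exceeds $8R$. Choose a point $u_j\in B_{3R}(p)$ on this arc just after it leaves $\gamma_p\cup\gamma_q$. By (3.5), $\theta(u_j)\ge c'm$, with $c'$ independent of $K_0$.

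The routes to $u_1,\dots,u_n$ leave $\gamma_p\cup\gamma_q$ at different points, so the $u_j$ are pairwise incomparable. If also $K_0$ is so large that $3R\le\sqrt{c'm}$, this contradicts Lemma 4.1. ∎

**Proposition 4.2.** *If $y\in\tilde\Gamma$ and $r^\beta\le c\,(z(y)-z(a))$, then $\theta\le Cr^2$ on $B_r(y)$.*

*Proof.* Suppose that $p\in B_r(y)$ has flow at least $Kr^2$, where $K$ is a large constant to be fixed. Let $\gamma$ be any route to $y$. We claim that $\sigma_p$ or $\sigma$ starts within distance $C_Kr$ of $y$.

Take $w=Kr^2$, and let $\ell=C_2K^{1-\alpha}r\ge r$ exceed the bound in Proposition 4.1(2). The claim is clear if $\sigma$ has length at most $\ell$. Otherwise, the point $q\in\sigma$ at arc length $\ell$ from $y$ satisfies $\theta(q)\ge\kappa Kr^2$ and $|p-q|\le2\ell$. Since $2-2\alpha<1$, we can fix $K$ so that $\kappa Kr^2\ge4K_0\ell^2$. Lemma 4.2 then proves the claim.

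Apply the claim to a route through $a$ and to a route not through $a$. If a factory lies within $C_Kr$ of $y$, then $z(y)\le Cr^\beta$. If not, each of the two routes follows $\gamma_p$ up to a point within $C_Kr$ of $y$. Both routes pass through the earlier of these two points, which must therefore precede $a$. In either case $z(y)-z(a)\le Cr^\beta$. This contradicts the hypothesis when $c$ is small. ∎

**Definition 4.1.** A *frontier disc* is a disc $B_r(y)$ with
$$y\in\tilde\Gamma,\qquad r\le\tfrac12\operatorname{dist}(y,\partial X),\qquad r^\beta\le c_1(z(y)-z(a)).$$

We fix $c_1$ so small that $z-z(a)\ge\frac12(z(y)-z(a))$ on such a disc, and that Proposition 4.2 applies at every point of $\tilde\Gamma\cap B_r(y)$ with every radius up to $r$. A frontier disc thus contains neither $a$ nor a factory. A disc centered on $\tilde\Gamma\cap B_r(y)$ with radius at most $2^{-1/\beta}r$ is again a frontier disc.

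**Theorem 1.** *Let $\tau$ be admissible. Every frontier disc $B=B_r(y)$ contains a disc of radius $cr$ in $A\setminus A^*$ and a disc of radius $cr$ in $A^*\setminus A$, and*
$$\int_B\tau(\theta)\,d\mathcal H^1\le Cr^{2+\beta}. \tag{4.2}$$
*Moreover, $\Gamma=\tilde\Gamma\cap\operatorname{int}X$, and every compact subset of $\Gamma$ has upper Minkowski dimension at most $2-c$.*

*Proof.* Take a route to $y$, and let $p$ be its point at arc length $r/2$ from $y$. By (3.5), $\theta(p)\ge cr^2$. By Proposition 4.2, a disc $B_{c'r}(p)$ misses $\tilde\Gamma$. Being connected, this disc lies in $A\setminus A^*$ if the route passes through $a$, and in $A^*\setminus A$ otherwise. Routes of both kinds exist, which proves the first assertion.

It follows that $\tilde\Gamma\cap\operatorname{int}X\subset\partial A$. It also follows that compact subsets of $\Gamma$ are porous at all small scales, with constant $c'$. The usual subdivision into squares gives the dimension bound.

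By Proposition 4.2 and (3.5), every route meeting $B$ ends within $Cr$ of $y$. Since $z$ is monotone along routes, (2.1) gives
$$\int_B\tau(\theta)\,d\mathcal H^1\le C\int\!\!\int_{\gamma\cap B}\tau'(\theta)\,d\mathcal H^1\,dP\le Cr^2\operatorname{osc}_Bz\le Cr^{2+\beta}.\qquad∎$$

## 5. Properties of Frontiers via Sliding

**Definition 5.1.** A frontier disc $B=B_r(y)$ is *$\varepsilon$-flat* if there is a line $H$ through $y$, with signed distance function $h$, such that
$$B\cap\{h>\varepsilon r\}\subset A\setminus A^*,\qquad B\cap\{h<-\varepsilon r\}\subset A^*\setminus A .$$

By (3.2), the oscillation of $z$ over a distance $\rho$ is at most $C\rho^\beta$. We now show that along a flat frontier it must somewhere be much smaller. The device of comparing two opposite deformations, so that their first order effects cancel, is familiar from arguments of Mermin–Wagner type [14].

**Theorem 2.** *Let $\tau$ be admissible. For every $\eta\in(0,1)$ there are $t\in(0,\frac1{16})$ and $\varepsilon\in(0,\eta t)$, depending only on $\eta$, $\alpha$, $c_0$ and $X$, with the following property. In every $\varepsilon$-flat frontier disc $B_r(y)$ there is a point $x\in H\cap B_{r/16}(y)$ such that*
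$$|z-z(x)|\le\eta\,(tr)^\beta\quad\text{on }H\cap B_{tr}(x).$$

*Proof.* Rescale so that the disc is $B_1=B_1(0)$, with coordinates $(\xi,h)$ and basis vectors $e_1,e_2$. Put
$$\mu=\tfrac12\eta t^\beta,\qquad s=(c_2\mu)^{1/\beta}\le t,$$
where $c_2$ is a small constant. The ratio $s/t$ does not depend on $t$. We will choose $t$ small, and then $\varepsilon<\min\{s,\eta t\}$ with $\varepsilon^\alpha\le t^2$.

*Step 1: the cost of sliding.* Let $\chi$ be smooth, compactly supported in $B_1$, and equal to $1$ on $B_{1/2}$. Let $\Phi_u$, $|u|\le t$, be the flow of the vector field $(\partial_h(\chi h),-\partial_\xi(\chi h))$. It preserves area and the line $H$. On $B_{3/8}$ it is the translation by $ue_1$.

Let $G_1$ be the part of $G$ carried by the arcs through $a$. Since $z>z(a)$ in $B_1$, the paths $G_1$ and $G-G_1$ are carried there by disjoint subsets of $N$. Put $J_u=|D\Phi_u\,T|$ on the first of these subsets, and $J_u=1$ on the rest of $N$. Then
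$$|J_u-1|\le Ct,\qquad J_u+J_{-u}-2\le Ct^2 .$$

Replace $G_1$ by $(\Phi_u)_\#G_1$. By flatness, the delivered measure changes only in $B_1\cap\{|h|\le C\varepsilon\}$, by a measure of total mass zero and total variation at most $C\varepsilon$. By (2.3), this error can be corrected at a cost of at most $C\varepsilon^\alpha\le Ct^2$. So optimality and (2.2) give $\int\tau(\theta)(J_{u}-1)\ge-Ct^2$. Using this for $-u$, together with (4.2), we obtain
$$\int\tau(\theta)(J_u-1)\,d\mathcal H^1\le Ct^2. \tag{5.1}$$
For every route, the quantity $Z_u(\gamma)=\int_\gamma\tau'(\theta)J_u$ satisfies
$$|Z_u(\gamma)-Z(\gamma)|\le Ct\operatorname{osc}_{B_1}z\le Ct .$$

*Step 2: the gain from reassignment.* Let
$$E_u=\{x\in H\cap B_{1/8}:\ z(x)-z(x+ue_1)>\mu\}.$$
Choose a maximal family $y_1,\dots,y_n\in E_u$ with mutual distances at least $4s$. The discs $D_i=B_s(y_i+2se_2)$ are disjoint and lie in $A\setminus A^*$. Let $\gamma_i$ be a route to $y_i+ue_1-2se_2$. It does not pass through $a$.

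We modify $G$ as follows. Remove the arcs ending in $\bigcup_iD_i$, and add the mass $\pi s^2$ to each $\gamma_i$. Denote this signed measure on routes by $\nu$ and the new flow by $\tilde\theta$. Push the remaining arcs through $a$ forward by $\Phi_u$, and make the correction of Step 1. The unserved households now fill the discs $D_i+ue_1$. Supply each of these discs from the end of $\gamma_i$, at a cost of at most $Cs^{2+\beta}$.

The result is an allocation path of cost at most $\int\tau(\tilde\theta)J_u+Ct^2+Cns^{2+\beta}$. By concavity, (5.1) and (3.2), optimality gives
$$0\le Ct^2+\int Z_u\,d\nu+Cns^{2+\beta}\le Ct^2+n\pi s^2\,(-\mu+Ct+Cs^\beta).$$
Choose $c_2$ so that $Cs^\beta\le\mu/4$. Since $\beta<1$, we also have $Ct\le\mu/4$ for small $t$. Then $n\le Ct^2/(\mu s^2)$, and
$$\mathcal H^1(E_u)\le8sn\le\frac{Ct^2}{\mu s}=C_\eta\,t^{1-\beta}.$$

*Step 3: the choice of $x$.* Let $x\in H\cap B_{1/16}$. If $|z(x+ue_1)-z(x)|>\mu$, then $x\in E_u$ or $x+ue_1\in E_{-u}$. By Fubini's theorem, there is an $x$ for which this happens only on a set of $u\in[-t,t]$ of measure at most $C_\eta t^{2-\beta}$. For small $t$ this measure is less than $s$. Hence, for every $|u|\le t$,
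$$|z(x+ue_1)-z(x)|\le\mu+Cs^\beta\le\eta t^\beta.\qquad∎$$

## 6. Properties of Frontiers via Projectional Analysis

This is the only section that uses the corners of the cost directly. Its purpose is to prove the following result.

**Theorem 3.** *There is $\delta=\delta(\alpha)>0$ with the following property. For every $\delta$-tiered cost $\tau$ and every $X$, there is $\varepsilon>0$ such that no frontier disc is $\varepsilon$-flat, for any choice of the factories, the optimal allocation path and the basin.*

Assume that the theorem is false. Then there are $\delta_n\to0$, $\delta_n$-tiered costs $\tau_n$ and regions $X_n$ such that, for each $n$, there are $\varepsilon$-flat frontier discs for every $\varepsilon>0$. We examine these discs at the scale of a corner. The coordinates are $(\xi,h)$, and $H=\{h=0\}$.

**Lemma 6.1.** *For each $n$, after a rescaling and a rigid motion, there is an optimal allocation path whose cost has a $\delta_n$-corner at $1$, together with points $a,a'\in N$ and a number $\eta_n\in(0,1/n)$, such that the following hold in $B_n(0)\subset X_n$.*

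1. *We have $z>\max\{z(a),z(a')\}$, and $|z-z(0)|\le1/n$ on $H$.*
2. *Every route ending on the line $\{h=2\eta_n\}$ passes through $a$.*
3. *The set $S_n=\{p:\theta(p)\ge1,\ a\in\gamma_p\}$ lies in $\{h>2\eta_n\}$.*
4. *The point $(0,2\eta_n)$ is the end of a route through $a'$ and of a route not through $a'$.*

*Proof.* In this proof only, constants may depend on $n$.

Let $L$ be large and $\eta$ small. Theorem 2 provides discs of radius $\rho=tr$ in which the frontier is as flat, and $z$ is as nearly constant on $H$, as we wish relative to the scale $\rho$. Since the ratios $w_j/w_{j+1}$ are bounded, some corner satisfies $L\le\rho/\sqrt{w_j}\le CL$. Rescale so that this corner is at $1$.

We obtain a disc $B_L(0)$, well inside a frontier disc, in which
$$\{h>\eta\}\subset A\setminus A^*,\qquad\{h<-\eta\}\subset A^*\setminus A,\qquad |z-z(0)|\le\eta\ \text{ on }H .$$
Every point of $H\cap B_L(0)$ is within $\eta$ of $\Gamma$. By Proposition 4.2,
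$$\theta\le C(|h|+\eta)^2\quad\text{in }B_L(0),$$
with $C$ independent of $L$ and $\eta$. This gives (2) and (3) for small $\eta$.

Take a route to $(0,2\eta)$, and let $a'$ be its point at arc length $s$ from the end, where $1\le s\le L/2$. The flow is at most $Cs^2$ from $a'$ onward. By (2.1) and (3.6),
$$z(0)-z(a')\ge cs^\beta-C,\qquad A(a')\subset B_{Cs}(0).$$
Fix $s$ so large that, by (3.2), $z>z(a')$ within distance $n$ of $H\cap B_L(0)$. Then fix $L\ge2(Cs+n)$, and finally fix $\eta_n=\eta$ small.

The rightmost point of $A(a')$ on the line $\{h=2\eta\}$ lies on the frontier of $A(a')$. It is therefore the end of two routes as in (4). Translate horizontally so that it lies on the vertical axis. ∎

We now pass to the limit, using only constants that depend on $\alpha$. Put $z_n=z-z(0)$. The corner at $1$ gives
$$\tau_n(w)\le w+\delta_n\ \text{ and }\ \tau_n'(w)\ge1-\delta_n\quad(w<1),\qquad \tau_n(w)\ge1\ \text{ and }\ \tau_n'(w)\le\delta_n\quad(w\ge1).$$
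By (3.3) with $r=|x-y|$, we have $|z_n(x)-z_n(y)|\le C_\alpha|x-y|^\beta$ on each bounded set for large $n$. Along a subsequence, $z_n$ converges locally uniformly to a function $\zeta$ that vanishes on $H$. Letting $n\to\infty$ and then $r\to0$ in (3.3) shows that $\zeta$ is $1$-Lipschitz. We may also assume that $S_n$ converges in the sense of Kuratowski to a closed set $S\subset\{h\ge0\}$.

The *tail* of a route is its final portion, on which $\theta<1$. Its *exit point* is the point where the tail begins. Along a portion of a tail of length $s$, the function $z_n$ increases by at least $(1-\delta_n)s$. By the Hölder bound, there is $R=R(\alpha)$ such that tails meeting a given bounded set have length at most $R$ for large $n$.

Suppose that the exit points of a sequence of routes tend to $p$ and their ends tend to $x$. Since $\zeta$ is $1$-Lipschitz, we obtain
$$\zeta(x)-\zeta(p)=|x-p|\le R,\quad\text{and the tails converge to the segment }[p,x]. \tag{6.1}$$

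Apply this to routes ending at $(\xi,2\eta_n)$, whose exit points lie in $S_n$. With $x=(\xi,0)$, we get $|x-p|=-\zeta(p)\le h(p)$. So $p$ is a point of $S$ vertically above $x$, and $\zeta=-h$ on $[p,x]$. Consequently,
$$g(\xi)=\min\{h:(\xi,h)\in S\}$$
is a lower semicontinuous function with values in $[0,R]$, and
$$\zeta(\xi,h)=-h\qquad\text{for }0\le h\le g(\xi). \tag{6.2}$$

Let $Q$ be a fixed closed rectangle and let $n$ be large. For $p\in S_n\cap Q$, consider the longest final portion of $\gamma_p$ contained in $Q$. It lies in $S_n$ and starts on $\partial Q$. We call its starting point the *entry point* of $p$. A *piece* is the set of all points of $S_n\cap Q$ with a given entry point. Pieces are path connected, and distinct pieces are disjoint.

**Lemma 6.2.** *The oscillation of $z_n$ on a piece tends to $0$ as $n\to\infty$, uniformly over the pieces in $Q$.*

*Proof.* It suffices to estimate the increase of $z_n$ along a portion of a route in $S_n\cap Q$. Let $D=\operatorname{diam}Q$. For any subarc $I$ of this portion, with flow $w$ at its last point, (4.1) gives
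$$\int_I[\tau_n(\theta)-\tau_n(\theta-w)]\le w^\alpha D .$$

Fix $W>1$. The integrand is at least $w\tau_n'(\theta)$, so $z_n$ increases by at most $W^{\alpha-1}D$ on the part where $\theta\ge W$.

The rest consists of at most $2W$ subarcs, on each of which $\theta$ varies by at most $1/2$. On such a subarc the integrand is at least $1-2^{-\alpha}$, so its length is at most $C_\alpha W^\alpha D$. Since $\tau_n'(\theta)\le\delta_n$ there, the total increase is at most
$$\big(W^{\alpha-1}+C_\alpha\delta_nW^{1+\alpha}\big)D .$$
Let $n\to\infty$ and then $W\to\infty$. ∎

The next lemma is a version of the convex hull property of minimal networks. A piece that delivers almost nothing to tails cannot end or turn back, because projecting it onto a convex set would save cost.

**Lemma 6.3.** *Let $p\in S$, and let $(u,v)$ be orthonormal coordinates centered at $p$ in which $S\subset\{v\ge-Mu^2\}$ near $p$, for some $M$. Suppose that $\zeta$ agrees with an affine function along a regular $C^1$ curve having $p$ as an interior point. Fix $\lambda\in(0,1]$ and put*
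$$Q=\{|u|\le r,\ |v|\le\lambda r\}.$$
*Then the following holds for all small $r$. If $p_n\in S_n$ and $p_n\to p$, then for large $n$ the piece of $p_n$ meets both sides $\{u=r\}$ and $\{u=-r\}$ of $Q$.*

*Proof.* Let $\omega_n(r)$ be the mass of the arcs whose exit point lies in $Q$. We first show that
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \omega_n(r)=0. \tag{6.3}$$
By (6.1), the upper limit in $n$ is at most the area of the compact set
$$\{x:\ \zeta(x)-\zeta(q)=|x-q|\le R\ \text{ for some }q\in Q\}.$$
As $r\to0$, these sets decrease to the corresponding set with $q=p$. Let $x\neq p$ belong to the latter set. The function $q\mapsto\zeta(q)+|x-q|$ is then minimal at $p$. Differentiating it along the given curve determines the tangential component of $(x-p)/|x-p|$. So $x$ lies on one of at most two half-lines, which proves (6.3).

For small $r$ and large $n$, we have $S_n\cap Q\subset\{v>-\lambda r/2\}$. Suppose that the piece $K_n$ of $p_n$ misses the side $\{u=r\}$ for infinitely many $n$. Then $K_n\cap\partial Q$ lies in the triangle with vertices
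$$(-r,-\lambda r/2),\qquad(-r,\lambda r),\qquad(r,\lambda r).$$
This triangle does not contain $p$. Choose a closed disc that contains the triangle but not $p$, by making the choice for $r=1$ and dilating. Let $\Pi$ be the nearest point projection onto this disc. It is $1$-Lipschitz and fixes $K_n\cap\partial Q$. It is $(1-c_\lambda)$-Lipschitz on a disc $B_{c_\lambda r}(p)\subset Q$, where $c_\lambda>0$ depends only on $\lambda$.

Replace $G\llcorner K_n$ by $\Pi_\#(G\llcorner K_n)$. For large $n$, the piece has length at least $c_\lambda r/2$ in $B_{c_\lambda r}(p)$, and $\tau_n(\theta)\ge1$ on it. By (2.2), the cost decreases by at least $c_\lambda^2r/2$.

A route that meets $K_n$ does so in a single subarc. This subarc starts at the entry point, and ends either on $\partial Q$ or at the exit point of the route. So the replacement changes $\partial G$ by $\Pi_\#\nu-\nu$, where $\nu$ is a positive measure on $Q$ of mass at most $\omega_n(r)$. The map $\Pi$ moves points of $Q$ by at most $\operatorname{diam}Q$. By (2.3), the change can be corrected at a cost of at most $C_\alpha r\,\omega_n(r)^\alpha$.

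For small $r$, this contradicts optimality by (6.3). The side $\{u=-r\}$ is treated in the same way. ∎

*Proof of Theorem 3.* *Step 1: the function $g$ is constant.* Suppose that $g(\xi_1)<g(\xi_2)$. Choose $M>0$ with $g(\xi_1)+M(\xi_1-\xi_2)^2<g(\xi_2)$. Then $g(\xi)+M(\xi-\xi_2)^2$ attains its minimum at some $\xi_0\ne\xi_2$. So a parabola touches $S$ from below at $p=(\xi_0,g(\xi_0))$, and its tangent there makes an angle $\varphi\in(0,\pi/2)$ with $H$.

If $h(p)>0$, then $\zeta=-h$ along the parabola near $p$, by (6.2). If $h(p)=0$, then $\zeta=0$ along the line $H$ through $p$. In both cases Lemma 6.3 applies, with the $u$-axis along the tangent and $\lambda=\frac13\sin\varphi$. Together with Lemma 6.2, it gives, for small $r$, points $q^\pm\in S$ on the sides $\{u=\pm r\}$ of $Q$ with $\zeta(q^+)=\zeta(q^-)$.

If $h(p)=0$, one of these sides lies in $\{h<0\}$, which contains no point of $S$. If $h(p)>0$, the corners $(\pm r,-\lambda r)$ lie between $H$ and the parabola for small $r$. By (6.2), the values of $\zeta$ at these corners differ by $2r\sin\varphi=6\lambda r$. But the corners are within $2\lambda r$ of $q^+$ and $q^-$ respectively, so the values differ by at most $4\lambda r$. Both cases are impossible. Thus $g$ equals a constant $g_0$.

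*Step 2: the two routes of Lemma 6.1(4).* Let $p=(0,g_0)\in S$. The set $S$ lies in $\{h\ge g_0\}$, and $\zeta$ is constant on $\{h=g_0\}$. So Lemma 6.3 applies to small squares $Q$ centered at $p$ with sides parallel to the axes. In particular, for large $n$, some piece joins the left and right sides of $Q$.

Let $p_n$ and $p_n'$ be the exit points of the two routes to $(0,2\eta_n)$. Prolong each tail vertically down to the height $-1$, and call the resulting curves $\ell_n$ and $\ell_n'$. By Lemma 6.1(3), each of them meets $S_n$ only at its starting point. Along a subsequence, they converge to segments of the vertical axis starting at heights $s,s'\ge g_0$.

Suppose that $s>g_0$. For small $Q$ and large $n$, the curve $\ell_n$ would cross $Q$ from top to bottom without meeting $S_n\cap Q$. This is impossible, since a path from the top to the bottom of a square meets every path from its left to its right side. Hence $s=g_0$, and likewise $s'=g_0$.

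By Lemma 6.3, the pieces $K_n\ni p_n$ and $K_n'\ni p_n'$ both join the left and right sides of $Q$. Exactly one of the routes to $p_n$ and $p_n'$ passes through $a'$, and $a'\notin Q$. So these pieces have different entry points and are disjoint.

Choose in each piece an arc from the left side to the right side that meets the left side only once. Say that the arc in $K_n$ has the lower left endpoint. Start at the bottom of $Q$, follow $\ell_n'$ backward to $p_n'$, continue in $K_n'$ to the left endpoint of its arc, and go up the left side to the top of $Q$. This path stays in $Q$ and avoids the arc in $K_n$, which is again impossible. This contradiction proves the theorem. ∎

## 7. Dimension of Frontiers

A set that separates the plane and is nowhere flat is expected to have dimension greater than one. Theorems of this kind are due to Bishop and Jones [2] and David [7]. We give a short proof of the local version needed here. It uses the compactness theorem for sets of finite perimeter and De Giorgi's blow-up theorem; see [10]. The cost and the region are fixed, while the factories, the optimal path and the basin may vary.

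**Lemma 7.1.** *Consider a sequence of frontier discs, each rescaled to $B_1(0)$, with basins $A_n$. Suppose that $A_n$ converges in $L^1(B_{1/2})$ to a set of finite perimeter in $B_{1/2}$. Then for every $\varepsilon\in(0,1)$, some $A_n$ has an $\varepsilon$-flat frontier disc.*

*Proof.* By Theorem 1, the limit set and its complement both have positive area in $B_{1/4}$. So its reduced boundary contains a point $x\in B_{1/4}$. By De Giorgi's theorem, there is a half-plane $\{h>0\}$ with $h(x)=0$ such that, for any $\varepsilon'>0$,
$$\big|(A_n\,\triangle\,\{h>0\})\cap B_s(x)\big|\le\varepsilon's^2$$
when $s$ is small and then $n$ is large.

Take $\varepsilon'$ small in terms of $\varepsilon$. By the two discs of Theorem 1, the frontier of $A_n$ in $B_{s/2}(x)$ must lie in $\{|h|\le\varepsilon s/20\}$. The two remaining parts of $B_{s/2}(x)$ are connected, so they lie in $A_n\setminus A_n^*$ and $A_n^*\setminus A_n$ respectively. There is then a frontier point $y$ within $\varepsilon s/20$ of $x$, and $B_{s/4}(y)$ is $\varepsilon$-flat. ∎

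We can now state the main result of this paper.

**Theorem 4.** *Let $1/2<\alpha<1$, and let $\tau$ be a $\delta$-tiered cost, with $\delta=\delta(\alpha)$ as in Theorem 3. For instance, $\tau$ may be $\tau_\Lambda$ with $\Lambda\ge\delta^{-1/(1-\alpha)}$. Let $X\subset\mathbb R^2$ be compact and convex with nonempty interior, and let the demand be Lebesgue measure on $X$.*

*Then there is $\varepsilon_0=\varepsilon_0(\tau,X)>0$ such that, for any finite set of factories in $X$, any optimal allocation path and any basin, the frontier $\Gamma$ satisfies*
$$1+\varepsilon_0\le\dim_H(\Gamma\cap U)\le2-\varepsilon_0$$
*for every open set $U$ meeting $\Gamma$. The upper bound also holds for the upper Minkowski dimension of compact subsets of $\Gamma$. If $k\ge2$, the frontier of every market area is nonempty.*

*Proof.* The upper bounds follow from Theorem 1.

For the lower bound, we claim that there is $\lambda\in(0,2^{-1/\beta})$ with the following property. For every frontier disc $B_r(y)$, the set $\Gamma\cap B_{r/2}(y)$ contains at least $2/\lambda$ points at mutual distances at least $4\lambda r$.

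Otherwise there are $\lambda_n\to0$ and frontier discs, rescaled to $B_1$, in which $\Gamma\cap B_{1/2}$ is covered by fewer than $2/\lambda_n$ discs of radius $4\lambda_n$. The union of the basin $A_n$ with these discs has perimeter at most $16\pi$ in $B_{1/2}$. It differs from $A_n$ by an area of at most $32\pi\lambda_n$. So a subsequence of $A_n$ converges in $L^1(B_{1/2})$ to a set of finite perimeter. By Lemma 7.1, this contradicts Theorem 3.

The discs of radius $\lambda r$ around the points in the claim are frontier discs. They lie in $B_r(y)$ and are at least $2\lambda r$ apart. Iterating inside $U$ gives a Cantor subset of $\Gamma\cap U$. By the mass distribution principle, its dimension is at least
$$\frac{\log(2/\lambda)}{\log(1/\lambda)}>1 .$$

Finally, a route from $x_j$ to $y$ has $Z\ge\tau'(|X|)\,|y-x_j|$, while $z$ is continuous and vanishes at $x_i$. So all points of $X$ near $x_i$ are served only from $x_i$. If $k\ge2$, both $A(x_i)$ and its complement in $X$ have interior points. Since $\operatorname{int}X\setminus\{x_i\}$ is connected, the frontier is nonempty. ∎

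We end with a consequence for finitely many households. For a measure $\mu$ on $X$, let $e_i(\mu)$ be the least $\mathbf M_\tau$ cost of supplying $\mu$ from $x_i$ alone. As in [19], an assignment map from households to factories is *optimal* if it minimizes $\sum_ie_i(\mathbf b_i)$, where $\mathbf b_i$ is the demand assigned to factory $i$.

**Corollary 7.1.** *Let $\tau$ be as in Theorem 4, and fix $k\ge2$ factories in the unit square. Divide the square into $n^2$ equal square cells, with a household of demand $n^{-2}$ at the center of each. For any choice of optimal assignment maps and every $i$, the perimeter of the union of the cells assigned to factory $i$ tends to infinity with $n$.*

*Proof.* Each $e_i$ is continuous under weak convergence, by [5, Corollary 2.24] and (2.3). Pass to any subsequence along which the assigned demands converge weakly to measures $\mathbf b_i$. Their sum is $\mathbf b$.

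The market areas of a solution of Problem 2.1 have null boundaries and are served by disjoint networks. Assigning each household to a market area containing it, and letting $n\to\infty$, shows that $\sum_ie_i(\mathbf b_i)$ is at most the minimum in Problem 2.1. So the sum of optimal paths for the $e_i(\mathbf b_i)$ is an optimal allocation path. There is no cancellation in this sum, because $\tau$ is strictly increasing. We may therefore take $P$ to be the sum of their decompositions, and then $\mathbf b_i$ is Lebesgue measure on $A(x_i)$.

This set has infinite perimeter, by Theorem 3 and Lemma 7.1 applied to a constant sequence. The indicator functions of the unions of cells converge weakly to its indicator function, and perimeter is lower semicontinuous under this convergence. ∎

## 8. Conclusion

We have studied the optimal partition problem of Xia and Xu for uniform demand on a convex planar region. For every concave cost comparable to $w^\alpha$ with $1/2<\alpha<1$, the frontiers have dimension less than two, and a flat frontier forces the marginal cost to be nearly constant along part of it. When the cost has sufficiently sharp corners at geometrically spaced flows, flat frontiers do not occur, and every frontier has dimension strictly between one and two.

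Three questions are left open. The first is the lower bound for the pure power $w^\alpha$. Every step of the argument except Theorem 3 applies to that cost, so it would suffice to exclude a flat frontier along which the marginal cost is nearly constant. The second is whether Theorem 3 holds in higher dimensions, since our proof uses the topology of the plane. The third is the value of the dimension. The constants $\delta(\alpha)$ and $\varepsilon_0$ come from compactness arguments and are not explicit.

## References

1. M. Bernot, V. Caselles and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*, Lecture Notes in Math. 1955, Springer, 2009.
2. C. J. Bishop and P. W. Jones, Wiggly sets and limit sets, *Ark. Mat.* 35 (1997).
3. A. Brancolini and S. Solimini, On the Hölder regularity of the landscape function, *Interfaces Free Bound.* 13 (2011).
4. A. Brancolini and S. Solimini, Fractal regularity results on optimal irrigation patterns, *J. Math. Pures Appl.* 102 (2014).
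5. A. Brancolini and B. Wirth, General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary, *Calc. Var. Partial Differential Equations* 57 (2018); arXiv:1705.00162.
6. M. Colombo, A. De Rosa, A. Marchese and S. Stuvard, On the lower semicontinuous envelope of functionals defined on polyhedral chains, *Nonlinear Anal.* 163 (2017).
7. G. David, Hausdorff dimension of uniformly non flat sets with topology, *Publ. Mat.* 48 (2004).
8. E. N. Gilbert, Minimum cost communication networks, *Bell System Tech. J.* 46 (1967).
9. F. Maddalena, S. Solimini and J.-M. Morel, A variational model of irrigation patterns, *Interfaces Free Bound.* 5 (2003).
10. F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.
11. E. Paolini and E. Stepanov, Decomposition of acyclic normal currents in a metric space, *J. Funct. Anal.* 262 (2012).
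12. P. Pegon and M. Petrache, Optimal quantization with branched optimal transport distances, arXiv:2309.08677.
13. P. Pegon, F. Santambrogio and Q. Xia, A fractal shape optimization problem in branched transport, *J. Math. Pures Appl.* 123 (2019); arXiv:1709.01415.
14. C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Comm. Math. Phys.* 79 (1981).
15. F. S. Salman, J. Cheriyan, R. Ravi and S. Subramanian, Approximating the single-sink link-installation problem in network design, *SIAM J. Optim.* 11 (2001).
16. F. Santambrogio, Optimal channel networks, landscape function and branched transport, *Interfaces Free Bound.* 9 (2007).
17. S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, *St. Petersburg Math. J.* 5 (1994).
18. Q. Xia, Optimal paths related to transport problems, *Commun. Contemp. Math.* 5 (2003).
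19. Q. Xia and S. Xu, On the ramified optimal allocation problem, arXiv:1103.0571.
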